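# Limits of Resilient Consensus via Planar Voronoi Communication Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that exchange estimates with their Voronoi neighbors can use the W-MSR algorithm to reject one non-cooperative team member. The known way to reject two is to add links between two-hop neighbors. In this paper, we ask whether a well-chosen formation could make added links unnecessary, and we show that it cannot. Every planar graph with at least two vertices splits into two parts so that all vertices but at most one have at most two neighbors in the other part, and each part contains such a vertex. Hence no planar graph is $(3,2)$-robust, and a stationary Voronoi formation of at least three robots in general position tolerates exactly one non-cooperative robot under W-MSR. The impossibility extends to graphs with no $K_5$ minor, and to every deterministic protocol that broadcasts only its current estimate and keeps that estimate safe. We also give Voronoi formations of every size from six upward that are $(3,1)$-robust and that tolerate two non-cooperative robots once three links are added. Finally, on each closed surface other than the sphere, the best tolerance attained by arbitrarily large crossing-free networks is exactly two.

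## I. Introduction

Robot teams rely on consensus to agree on quantities such as a heading, a meeting point, or a map, and one faulty member can steer ordinary linear consensus anywhere. The Weighted-Mean Subsequence Reduced (W-MSR) algorithm of LeBlanc *et al.* [1] prevents this by having each robot ignore the most extreme values it hears. Its convergence depends on a graph property called $(r,s)$-robustness, which is coNP-complete to check [2]. This has motivated the study of formations that are robust by construction, including triangular networks [3] and lattices [4].

Saulnier *et al.* [5] proved that the graph of Voronoi neighbors is $(2,2)$-robust, so it rejects one non-cooperative robot. They also proved that connecting two-hop neighbors makes it $(3,3)$-robust, so that it rejects two. In their simulations the unmodified graph fails when W-MSR is tuned for two adversaries, which they attribute to robots having as few as two neighbors. None of their 100 random Voronoi graphs is $(3,3)$-robust.

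Robots can choose where to stand, so it is natural to ask whether these failures could be avoided. *Is there any formation whose Voronoi graph, with no added links, rejects two non-cooperative robots?*

The usual tests do not rule this out. A $(3,3)$-robust graph needs minimum degree four, but planar graphs can have minimum degree and connectivity five. The edge bounds of Lee and Panagou [6] are aimed at graphs whose robustness is about half their number of vertices, and they do not exclude large planar graphs. Moreover, if robots may relay messages, every 4-connected graph supports binary consensus against two faulty broadcasters [7].

In this work, we show that the answer is no, and that the obstruction is topological. No planar graph is even $(3,2)$-robust (Theorem 1). Thus, when W-MSR is tuned for two adversaries on a fixed planar network, a single suitably chosen robot can prevent agreement by never updating its value. The same holds for graphs with no $K_5$ minor (Theorem 2). The result is sharp: some Voronoi graphs are $(3,1)$-robust, and three extra links make them $(3,3)$-robust (Proposition 1 and Theorem 3). We also determine the corresponding limit for large networks on every closed surface (Theorem 4).

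To our knowledge, these limits are new. Related partitions have been studied as $d$-cuts, in which every vertex has at most $d$ neighbors across the cut [8], and as internal partitions of regular graphs [9]. In the first terminology, Theorem 1 gives every planar graph a 2-cut up to one exceptional vertex. Its proof uses zigzags, also called Petrie walks [10], together with an extremal choice in the spirit of Steinitz's minimal lens argument [11, Sec. 13.1].

## II. Background

Let $\mathcal G(\mathcal V,\mathcal E)$ be a fixed, simple, undirected communication graph on $N\ge2$ robots. At step $k$, robot $i$ broadcasts a value $c^{(i)}[k]$. Under W-MSR with parameter $F$, it discards the $F$ largest received values above its own and the $F$ smallest below its own, or all such values if there are fewer. It then averages the rest with its own value, using weights bounded away from zero. A *non-cooperative* robot may broadcast anything, but all its neighbors hear the same value.

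Call a vertex of a set $\mathcal S\subseteq\mathcal V$ *$r$-exposed* if it has at least $r$ neighbors outside $\mathcal S$. The word *exposed* alone means 3-exposed. We state the definition of robustness from [1] in terms of the configurations it forbids.

**Definition 1 ($(r,s)$-robust).** An *$(r,m)$-standoff* is a pair of disjoint sets $\mathcal S_1,\mathcal S_2\subset\mathcal V$ such that

1. each set contains a vertex that is not $r$-exposed, and
2. the two sets together have at most $m$ $r$-exposed vertices.

A graph is *$(r,s)$-robust* if it has no $(r,s-1)$-standoff. It is *$r$-robust* if it is $(r,1)$-robust.

A standoff survives the deletion of edges. Robustness is therefore preserved by adding edges, and it is also preserved by decreasing $r$ or $s$.

We use two results from [1]. First, with at most $F$ non-cooperative robots in the network (the *$F$-global* model), W-MSR with parameter $F$ keeps all cooperative values within the range of the cooperative initial values. Second, it guarantees consensus in this model if and only if $\mathcal G$ is $(F+1,F+1)$-robust. In that case we say that $\mathcal G$ *tolerates* $F$ non-cooperative robots.

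For robots at distinct points of the plane, the Voronoi communication graph $\mathcal G_\Delta$ joins two robots whose Voronoi cells share a boundary segment. It is always planar. In *general position*, with no three robots collinear and no four cocircular, it is the Delaunay triangulation, which is $(2,2)$-robust for $N\ge3$ [5, Thm. 1].

Two elementary lemmas will be needed.

**Lemma 1.** If $N\ge3$ and some vertex has degree at most three, then some partition of $\mathcal V$ is a $(3,1)$-standoff.

*Proof:* Let $v$ be such a vertex. Let $u$ be a neighbor of $v$, or any other vertex if $v$ is isolated. In the partition $\mathcal S_1=\{u,v\}$, $\mathcal S_2=\mathcal V\setminus\mathcal S_1$, only $u$ can be exposed. ∎

The next lemma is a standard edge count from bootstrap percolation. An edge *meets* a set if it has an endpoint there.

**Lemma 2.** Let $\mathcal G$ have minimum degree $\delta$, and let $A\subseteq\mathcal V$ be nonempty. If every nonempty subset of $A$ has an $r$-exposed vertex, then at least $r(|A|-1)+\max(r,\delta)$ edges meet $A$.

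*Proof:* Empty $A$ by repeatedly removing an $r$-exposed vertex of the current set. At each removal, count the edges from that vertex to vertices outside the current set. No edge is counted twice, each removal counts at least $r$ edges, and the last counts the full degree of its vertex. ∎

## III. Limits of Resilient Consensus for Voronoi Graphs

In this section, we state the main theorem, extend it to graphs with no $K_5$ minor, and derive its consequences for consensus.

**Theorem 1.** Every planar graph with $N\ge2$ vertices has a partition $\mathcal V=\mathcal S_1\cup\mathcal S_2$ that is a $(3,1)$-standoff. In particular, it is not $(3,2)$-robust.

The Appendix contains the proof. The idea is to follow a strip of triangles that turns alternately left and right. Each vertex along such a strip has two neighbors across it, so a strip that closes up nearly gives the desired partition. The difficulty is that the strip may spiral or touch itself. We show that each such event confines its continuation to a strictly smaller disk.

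**Theorem 2.** Every $(3,2)$-robust graph with $N\ge2$ vertices has a $K_5$ minor.

Since $K_5$ is itself $(3,3)$-robust, no larger complete minor can be guaranteed.

*Proof:* We use Wagner's theorem [12, Sec. 7.3]: an edge-maximal graph on at least four vertices with no $K_5$ minor is built recursively from plane triangulations and copies of the cubic Wagner graph by pasting along edges and triangles. We also use its corollary that a graph on $n\ge3$ vertices with no $K_5$ minor has at most $3n-6$ edges.

Suppose $\mathcal G$ is a counterexample. By adding edges, assume it is edge-maximal without a $K_5$ minor. It is not planar by Theorem 1, and it has minimum degree at least four by Lemma 1. It is therefore obtained by a pasting. That is, $\mathcal V$ splits into nonempty sets $A,B$ and a clique $X$ of size two or three, with no edges between $A$ and $B$.

1. If $|X|=2$, then neither $A$ nor $B$ has an exposed vertex.
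2. If $|X|=3$, then $A\cup X$ spans at most $3|A|+3$ edges, three of which lie inside $X$. So at most $3|A|$ edges meet $A$. This is less than $3(|A|-1)+4$, so by Lemma 2 some nonempty subset of $A$ has no exposed vertex. The same holds for $B$.

Both cases give a $(3,0)$-standoff, a contradiction. ∎

Changing the update rule does not help. Call a deterministic protocol *estimate-only* if each cooperative robot broadcasts only its current value. The next value may depend on the graph, the robot's identity, and everything the robot has sent or heard. Call the protocol *$f$-safe* if, whenever at most $f$ robots are non-cooperative, all cooperative values stay within the range of the cooperative initial values. W-MSR with parameter $F\ge f$ has both properties.

**Corollary 2.1.** Let $\mathcal G$ be a fixed graph with $N\ge2$ and no $K_5$ minor, for example a planar Voronoi graph. There are initial values for which two cooperative robots hold $0$ and $1$ forever in each of the following settings:

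1. the protocol is estimate-only and 2-safe, and at most one suitably chosen robot is non-cooperative, always repeating its initial value;
2. the protocol is estimate-only and 3-safe, and every robot cooperates.

*Proof:* We use the standard indistinguishability argument, as in [13]. For the first setting, take a $(3,1)$-standoff from Theorem 2. Start $\mathcal S_1$ at $0$ and all other robots at $1$. Let the exposed robot, if there is one, repeat its initial value.

Suppose that through step $k$ all of $\mathcal S_1$ has broadcast $0$ and all of $\mathcal S_2$ has broadcast $1$. A cooperative robot $v\in\mathcal S_1$ has at most two neighbors outside $\mathcal S_1$. Consider a second execution in which those neighbors are non-cooperative and replay their broadcasts, while all other robots cooperate and start at $0$. Safety keeps every cooperative value at $0$ in this execution. Robot $v$ has the same history in both executions, so its next value is $0$ in both. The argument for $\mathcal S_2$ is symmetric, and induction on $k$ proves the claim.

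For the second setting, remove the exposed vertex, if any, from its set. Every remaining vertex of either set has at most three outside neighbors, and the same argument applies. ∎

The last step also shows that these graphs are never 4-robust.

**Corollary 2.2.** For every stationary formation of $N\ge3$ robots in general position in the plane, the largest number of non-cooperative robots that $\mathcal G_\Delta$ tolerates is exactly one.

*Proof:* The graph is $(2,2)$-robust by [5, Thm. 1], and it is not $(3,3)$-robust by Theorem 1. ∎

## IV. Examples

We give two examples. The first illustrates Theorem 1 on a well-connected graph. The second shows that its exceptional vertex cannot be dispensed with.

### A. Ring with Two Hubs

Join two non-adjacent hubs $a,b$ to every vertex of a ring $x_1,\dots,x_n$, where $n\ge5$. This planar graph is 4-connected, so the relaying algorithm of [7] withstands two faulty robots on it.

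The alternating strip through $a,x_1,x_2,b,x_3,x_4,a$ closes at $a$ and cuts off $\mathcal S_1=\{a,x_2,x_3\}$. Each of $x_2,x_3$ has two neighbors outside $\mathcal S_1$. Each of $x_1,x_4,b$ has two neighbors inside it, and the other ring vertices have one. Only $a$ is exposed, so this hub alone can stall W-MSR with $F=2$.

### B. Nested Formation

Let $\mathcal H_n$ have vertices $h,v_1,\dots,v_n$. Join $h$ to every $v_t$, and join $v_s$ to $v_t$ whenever $1\le|s-t|\le2$.

**Proposition 1.** For $n\ge4$, the graph $\mathcal H_n$ is 3-robust and is the Voronoi graph of a planar formation in general position.

*Proof:* We place the robots one at a time (compare [14]), starting with a triangle $hv_1v_2$. Suppose the first $t+1$ robots have Delaunay triangulation $\mathcal H_t$ and convex hull $hv_{t-1}v_t$. The positions of $v_{t+1}$ for which $v_{t-1}$ is interior to the triangle $hv_tv_{t+1}$ form an unbounded open cone. Choose one in general position and outside the circumdisks of all existing triangles.

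The existing triangles remain Delaunay. The rest of the new hull is a non-convex quadrilateral, whose only triangulation uses the diagonal $v_{t-1}v_{t+1}$. The new Delaunay triangulation is therefore $\mathcal H_{t+1}$.

For robustness, note that $\mathcal H_4$ is $K_5$ minus one edge. In it, every set of one or two vertices has an exposed vertex, and one set of any disjoint pair is that small. So $\mathcal H_4$ is 3-robust. Now apply the vertex-addition argument of [1]. In a $(3,0)$-standoff of $\mathcal H_{t+1}$, neither set equals $\{v_{t+1}\}$, because that vertex has degree three. Deleting $v_{t+1}$ would thus leave a $(3,0)$-standoff of $\mathcal H_t$. ∎

## V. Resilient Consensus Beyond Planar Graphs

Theorem 1 shows that links must be added to $\mathcal G_\Delta$ before it tolerates two non-cooperative robots. For the nested formation, three links suffice regardless of team size. Let $\mathcal H_n^+$ be $\mathcal H_n$ together with the edges $v_{n-1}v_1$, $v_nv_1$ and $v_nv_2$. The vertices $v_t$ now form a ring, and the neighbors of $v_t$ are $h$, $v_{t\pm1}$ and $v_{t\pm2}$, with indices modulo $n$.

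**Theorem 3.** For $n\ge5$, the graph $\mathcal H_n^+$ is $(3,3)$-robust.

*Proof:* First let $\mathcal S$ be any set that omits $h$ and has an unexposed vertex. At least three of that vertex's four ring neighbors are in $\mathcal S$. Thus $|\mathcal S|\ge4$, and $\mathcal S$ contains two consecutive ring vertices. If $\mathcal S$ also omits two consecutive ring vertices, extend them to a maximal omitted run. The two vertices of $\mathcal S$ flanking this run are distinct, and both are exposed.

Now suppose $\mathcal S_1,\mathcal S_2$ is a $(3,2)$-standoff, labeled so that $h\notin\mathcal S_1$. Since $|\mathcal S_1|\ge4$, the hub $h$ is exposed if it belongs to $\mathcal S_2$. There are two cases.

1. *$\mathcal S_1$ omits two consecutive ring vertices.* Then $\mathcal S_1$ has two exposed vertices, so $\mathcal S_2$ has none, and $h\notin\mathcal S_2$. But $\mathcal S_2$ omits two consecutive vertices that lie in $\mathcal S_1$, so the first paragraph gives it exposed vertices.
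2. *$\mathcal S_1$ omits no two consecutive ring vertices.* An unexposed vertex of $\mathcal S_2$ must be a ring vertex $v_t$, and $v_{t-1},v_{t+1}\in\mathcal S_1$. Its other neighbors $h,v_{t-2},v_{t+2}$ must then lie in $\mathcal S_2$. This makes $h$, $v_{t-1}$ and $v_{t+1}$ all exposed.

Both cases are contradictions. ∎

These graphs also show that the sphere, whose crossing-free graphs are the planar graphs, is the only closed surface on which Theorem 1 holds.

**Theorem 4.** Let $\Sigma$ be a closed connected surface other than the sphere. Arbitrarily large $(3,3)$-robust graphs can be drawn on $\Sigma$ without crossings, but every sufficiently large graph so drawn fails to be 4-robust. Hence the best tolerance attained by arbitrarily large crossing-free networks on $\Sigma$ is two.

*Proof:* For $n\ge6$, the triangles $v_tv_{t+1}v_{t+2}$ of $\mathcal H_n^+$ form a band with all ring vertices on its boundary.

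For odd $n$ the band is a Möbius band. Capping it with a disk containing $h$ draws $\mathcal H_n^+$ on the projective plane. For even $n$ the band is an annulus, and attaching a second annulus gives a torus. Cutting the second annulus along an arc between its boundary circles leaves a disk in which $h$ can be joined to every ring vertex. Since $\Sigma$ has a torus or a projective plane as a connected summand, the first claim follows.

For the second claim, let $\Sigma$ have Euler genus $g$. By Euler's formula, a graph with $N\ge3$ drawn on $\Sigma$ has at most $3N-6+3g$ edges. Minors can also be drawn on $\Sigma$, so the graph has no $K_q$ minor for some $q=q(g)$. By the separator theorem of Alon, Seymour and Thomas [15], every $n$-vertex graph with no $K_q$ minor has a set of at most $q^{3/2}\sqrt n$ vertices whose deletion leaves components of size at most $2n/3$.

Apply this theorem for six rounds, each time to all components with more than $N/8$ vertices. There are fewer than eight such components per round, and $(2/3)^6<1/8$. We obtain a set $X$ with $|X|\le48q^{3/2}\sqrt N$ whose deletion leaves components of size at most $N/8$.

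Suppose the graph is 4-robust. Then at most one component contains a nonempty set with no 4-exposed vertex, where exposure is measured in the whole graph. By Lemma 2, every other component $A$ is met by at least $4|A|$ edges. No edge meets two components, so
$$3N-6+3g\;\ge\;4\left(N-|X|-\tfrac N8\right)\;\ge\;\tfrac72N-192\,q^{3/2}\sqrt N .$$
This is false for large $N$. ∎

## VI. Conclusions

In this paper, we showed that the one-robot guarantee of [5] for unmodified planar Voronoi graphs is exact for every stationary formation in general position. No placement of the robots, and no deterministic, safe, estimate-only update rule, raises it to two. A team facing two adversaries must leave this setting, for instance by adding links or relaying messages. For special formations three added links suffice, while large crossing-free networks on any fixed surface never tolerate three adversaries under W-MSR.

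Two questions remain open. We do not know whether one or two added links can suffice for arbitrarily large Voronoi formations. Also, the largest $r$ for which a Delaunay triangulation is $r$-robust is now known to be two or three, and it would be useful to know whether these cases can be distinguished in polynomial time.

## Appendix: Proof of Theorem 1

If $N\le3$, any partition into two nonempty sets works. Otherwise, since a standoff survives edge deletion, we may add edges until $\mathcal G$ is a simple triangulation of the sphere. Assume for contradiction that

$$\text{no partition of }\mathcal V\text{ is a }(3,1)\text{-standoff.}\tag{1}$$

By Lemma 1, every vertex has degree at least four.

### A. Zigzags, Returns, and Coils

A cycle $C$ divides the sphere into two closed disks, its *sides*. The two faces on an edge lie in different sides exactly when that edge belongs to $C$. At a vertex of $C$, the two edges of $C$ divide the incident faces into two fans, one in each side.

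Fix a *zigzag*. This is a sequence $(v_t)_{t\in\mathbb Z}$ such that each $\tau_t=v_tv_{t+1}v_{t+2}$ is a face, and $\tau_{t-1},\tau_t$ are the two faces on the edge $v_tv_{t+1}$. Any ordered face extends uniquely to a zigzag. The definition gives the following property.

> **(Z)** Around $v_t$, the edges to $v_{t-2},v_{t-1},v_{t+1},v_{t+2}$ are consecutive, and the faces between them are $\tau_{t-2},\tau_{t-1},\tau_t$.

Since $v_t$ has degree at least four, these four neighbors are distinct. Thus any five consecutive terms of the zigzag are distinct.

A *return* is an interval $[i,j]$, with $i<j$, such that $v_i=v_j$ is the only coincidence among $v_i,\dots,v_j$. Returns exist because $\mathcal V$ is finite, and each has $j-i\ge5$.

Next consider an interval $[a,b]$ such that

> **(C1)** $b-a$ is odd and at least three, the vertices $v_a,\dots,v_b$ are distinct, and $v_av_b$ is an edge.

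It determines a cycle
$$C=(v_a,v_{a+2},\dots,v_{b-1},v_b).$$
The faces $\tau_{b-1}$ and $\tau_{b-2}$ share the edge $v_{b-1}v_b$ of $C$, so they lie in different sides. Call the side containing $\tau_{b-1}$ the *front*, and the other side the *back*. The interval is a *coil* if in addition

> **(C2)** no edge from $v_b$ to another vertex of $C$ passes through the interior of the front.

### B. Every Return Contains a Coil

**Lemma 3.** Under assumption (1), for every return $[i,j]$ there is a coil $[i,p]$ with $p\le j-2$. If $j-i$ is odd, one can take $p=j-2$.

*Proof:* There are two cases.

1) *$j-i$ is odd.* Put $p=j-2$. The edge $v_pv_j=v_pv_i$ lies on $\tau_p$, so $[i,p]$ satisfies (C1). The two edges of its cycle at $v_p$ lead to $v_{p-1}$ and to $v_i=v_{p+2}$. By (Z), the front fan at $v_p$ consists of $\tau_{p-1}$ and $\tau_p$. The only edge from $v_p$ into the interior of the front therefore leads to $v_{p+1}=v_{j-1}$. This vertex is not on the cycle, so (C2) holds.

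2) *$j-i$ is even.* Then $j-i\ge6$, and $Q=(v_i,v_{i+2},\dots,v_{j-2})$ is a cycle. The vertices $v_{i+1},v_{i+3},\dots,v_{j-1}$ form a path $P$ disjoint from $Q$. So $P$ lies in the interior of one side $D$ of $Q$. Let $\mathcal S_2$ be the set of vertices interior to $D$, and let $\mathcal S_1=\mathcal V\setminus\mathcal S_2$.

For $q=i+2,i+4,\dots,j-2$, property (Z) shows that the fan at $v_q$ in $D$ is $\tau_{q-2},\tau_{q-1},\tau_q$. Hence

$$\text{the neighbors of }v_q\text{ in }\mathcal S_2\text{ are exactly }v_{q-1}\text{ and }v_{q+1}.\tag{2}$$

Vertices of $\mathcal S_1$ off $Q$ have no neighbors in $\mathcal S_2$. So only $v_i$ can be exposed in $\mathcal S_1$, and in particular $v_{i+2}$ is not exposed. By (1), some vertex of $\mathcal S_2$ must then be exposed.

By (2), a vertex of $\mathcal S_2$ off $P$ has no neighbor in $\mathcal S_1$ except possibly $v_i$. The neighbors in $\mathcal S_1$ of a vertex $v_p$ on $P$ are $v_{p-1}$, $v_{p+1}$, and possibly $v_i$. For $p=i+1$ and $p=j-1$, this list has only two distinct members. The exposed vertex is therefore some $v_p$ adjacent to $v_i$, with $p-i$ odd and $i+3\le p\le j-3$.

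Thus $[i,p]$ satisfies (C1). By (2), $v_p$ is adjacent to none of $v_{i+2},v_{i+4},\dots,v_{p-3}$, so (C2) holds as well. ∎

### C. No Coil Has a Largest Front

By Lemma 3, coils exist. Choose a coil $[a,b]$ whose front $\Phi$ contains as many faces as possible, and let $C$ be its cycle.

Follow the zigzag backward until a vertex repeats. That is, let $i<b$ be the largest index with $v_i\in\{v_{i+1},\dots,v_b\}$. Then $i<a$, and

$$v_{i+1},\dots,v_b\text{ are distinct.}\tag{3}$$

There is a unique $j$ with $i<j\le b$ and $v_j=v_i$, and $[i,j]$ is a return. Lemma 3 gives a coil $[i,p]$ with $p\le j-2\le b-2$, where $p=j-2$ if $j-i$ is odd. Let $C'$ be its cycle and $\Phi'$ its front. We compare $\Phi'$ with $\Phi$ in three steps.

1) *The faces $\tau_i,\dots,\tau_{b-2}$ lie in the back of $C$.*

This holds for $\tau_{b-2}$ by definition. For $i+1\le t\le b-2$, the faces $\tau_{t-1}$ and $\tau_t$ share the edge $v_tv_{t+1}$. By (3), a vertex with index in $[i+1,b-1]$ can lie on $C$ only if its index has the parity of $a$. So this edge has an endpoint off $C$, and the two faces lie in the same side. This proves the claim. In particular, all of $v_i,\dots,v_b$ lie in the back.

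2) *The cycle $C'$ avoids the interior of $\Phi$.*

Every edge of $C'$ other than $v_iv_p$ lies on one of $\tau_i,\dots,\tau_{p-2}$, and so lies in the back. If $j-i$ is odd, then $v_iv_p$ lies on $\tau_{j-2}$, which is also in the back.

Suppose instead that $j-i$ is even and that the edge $v_iv_p=v_jv_p$ passes through the interior of $\Phi$. Its endpoints then lie in both sides of $C$, so they lie on $C$. By (3),
$$p,\,j\in\{a,a+2,\dots,b-1\}\cup\{b\}.$$
Since $p<j$ and $j-p$ is odd, this forces $j=b$. The edge then violates (C2) for $[a,b]$.

3) *The faces $\tau_{p-1},\dots,\tau_{b-1}$ lie in $\Phi'$.*

This holds for $\tau_{p-1}$ by definition. By (3), the only indices in $[p,b]$ whose vertices lie on $C'$ are $p$ and $j$. These are not consecutive, because $p\le j-2$. So for $p\le t\le b-1$, the edge $v_tv_{t+1}$ has an endpoint off $C'$, and $\tau_{t-1},\tau_t$ lie in the same side of $C'$.

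The interior of $\Phi$ is connected, so by step 2 the disk $\Phi$ lies within one side of $C'$. It contains $\tau_{b-1}$, so by step 3 that side is $\Phi'$. The face $\tau_{b-2}$ also lies in $\Phi'$ by step 3, but it does not lie in $\Phi$. Hence $\Phi'$ contains more faces than $\Phi$, contrary to the choice of $[a,b]$.

Assumption (1) is therefore false, and some partition of $\mathcal V$ is a $(3,1)$-standoff. ∎
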